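# Model Stealing on Other People's Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Moitra showed that every low-rank language model can be stolen from conditional queries in polynomial time. Their copy is accurate on text that the model writes by itself. We ask whether it can be made accurate on an arbitrary distribution of prompts.

Assuming pseudorandom functions in $\mathsf{NC}^1$, the answer is no, already at rank three. This holds for binary models whose next-token probabilities all lie in $[1/3,2/3]$. The threshold is sharp, and it separates low rank from hidden states: with token probabilities bounded below, rank-two models and Hidden Markov Models with any fixed number of states can be stolen on all prompt distributions in polynomial time.

We then identify the source of the difficulty. The *surprise* $\kappa$ of a prompt measures how much better some other history could explain a passage of it. We steal any low-rank model on prompts of surprise at most $\kappa$ in time polynomial in the rank and $\kappa$, and we show that the polynomial dependence on $\kappa$ is necessary. The theorem of Liu and Moitra is the case of the empty prompt.

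## 1 Introduction

Someone who steals or distills a language model intends to run the copy on prompts. Users write those prompts, and the model itself might almost never produce them. A small stylistic difference per token is enough to make two distributions on long texts nearly disjoint.

The theory of stealing low-rank language models measures something else. The algorithms of Kakade, Krishnamurthy, Mahajan and Zhang [KKMZ23] and of Liu and Moitra [LM24] output a copy that is close to the target in total variation. Such a copy may be wrong on every prompt that a user submits. These algorithms extend Angluin's algorithm for finite automata [Ang87], which works under *every* input distribution. So it is natural to ask:

> **Question 1.** Can a low-rank language model be stolen so that the copy is accurate on an arbitrary distribution of prompts?

> **Question 2.** If not, which properties of the model and of the prompts determine the cost?

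### 1.1 Main Results

A *model* $P$ with alphabet $\Sigma$ and length $T$ specifies a next-token distribution $P(\cdot\mid h)$ for every string $h$ shorter than $T$. Multiplying these defines $P(f\mid h)$ for strings $f$. For $h\in\Sigma^t$, let $p_h=(P(f\mid h))_{f\in\Sigma^{T-t}}$ be the distribution of its completion. A *conditional query* at $h$ returns a sample from $p_h$.

The model has *rank* $S$ if, for each $t$, the vectors $\{p_h\}_{h\in\Sigma^t}$ span at most $S$ dimensions. It is *$c$-positive* if all next-token probabilities are at least $c$.

**Definition 1.1 (Stealing on prompts).** An algorithm *steals $P$ on $\mathcal D$ to error $\eta$* if, from conditional queries and independent prompts drawn from $\mathcal D$, it outputs with probability at least $1-\eta$ a model $Q$ whose completions $q_h$ satisfy
$$\mathbb E_{h\sim\mathcal D}\,d_{TV}(p_h,q_h)\le\eta .$$
The copy $Q$ makes no queries. The time it takes to complete a prompt counts toward the running time.

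Our lower bounds assume pseudorandom functions in $\mathsf{NC}^1$. These exist if factoring or the decisional Diffie–Hellman problem is hard [NR04].

**Theorem 1.2.** *Under this assumption, no $\mathrm{poly}(T)$-time algorithm steals all binary, $\frac13$-positive, rank-$3$ models to error $0.1$. This holds even when $\mathcal D$ is known, and a prompt is a uniformly random string repeated a fixed number of times and followed by a run of ones.*

Say that $P$ has *nonnegative rank* $S$ if, for each $t$, all of $\{p_h\}_{h\in\Sigma^t}$ are mixtures of the same $S$ distributions. A Hidden Markov Model (HMM) with $S$ states has this property. A rank-$2$ model has it with $S=2$, since its vectors $p_h$ lie on a segment.

**Theorem 1.3.** *Every $c$-positive model of nonnegative rank $S$ can be stolen on any $\mathcal D$ to error $\eta$ in time $\big(S|\Sigma|T\log(1/c)/\eta\big)^{O(S)}$.*

So three is exactly the rank at which hardness begins. For models of large rank, we look at the prompts instead.

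**Definition 1.4 (Surprise).** The *surprise* $\mathrm{sur}(x)$ of a string $x$ is the least $\kappa\in[1,\infty]$ such that, for all $0\le i<j\le|x|$ and all $g\in\Sigma^i$,
$$P(x_j\mid x_{<j})\ge 1/\kappa\qquad\text{and}\qquad P(x_{i+1:j}\mid g)\le\kappa\,P(x_{i+1:j}\mid x_{\le i}).$$

The second condition limits how strongly the later part of a prompt can favor a different beginning. It places no restriction on how unlikely the prompt is as a whole.

**Theorem 1.5.** *Let $P$ have rank $S$ and let $\mathcal D$ be arbitrary. Given $\kappa_0\ge1$ and $\eta$, an algorithm running in time $\mathrm{poly}(S,|\Sigma|,T,\kappa_0,1/\eta)$ outputs, with probability at least $1-\eta$, a model $Q$ with*
$$\mathbb E_{h\sim\mathcal D}\big[d_{TV}(p_h,q_h)\cdot\mathbf 1\{\mathrm{sur}(h)\le\kappa_0\}\big]\le\eta .$$
*Completing a prompt with $Q$ takes time $\mathrm{poly}(S,|\Sigma|,T,\log(\kappa_0/\eta))$.*

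Neither algorithm can be qualitatively improved.

**Theorem 1.6.** *Under the same assumption, the following hold for binary $\frac13$-positive models and error $0.1$.*

*(a) No algorithm running in time $\mathrm{poly}(T)\cdot\kappa^{1/15}$ steals all rank-$8$ models in which every string has surprise at most $\kappa$.*

*(b) There is a constant $\sigma>0$ such that, for every fixed $S\ge12$, no algorithm running in time $O(T^{\sigma S})$ steals all models of nonnegative rank $S$.*

### 1.2 Discussion

The empty prompt has surprise $1$, so Theorem 1.5 contains the main theorem of [LM24]. It also covers prompts that no change of measure would reach. Consider an HMM whose initial and transition probabilities are all at least $\delta$, and in which each token is emitted by some state with probability at least $\delta$. After any history, each next state has probability at least $\delta$. Hence *every* string has surprise at most $\delta^{-2}$, and the HMM can be stolen on all prompt distributions in time $\mathrm{poly}(S,|\Sigma|,T,1/\delta,1/\eta)$.

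On a model's own text, one algorithm handles HMMs and general low-rank models alike, and Liu and Moitra suggest rank as a proxy for the cost of stealing. On prompts the two classes behave differently. Moreover, our hard rank-$3$ models are exponentially close in total variation to a product distribution, so their own output gives no sign of the difficulty.

The hard models have position-dependent parameters, as the definition of rank allows. In particular, we do not claim Theorem 1.6(b) for time-homogeneous HMMs.

### 1.3 Related Work

The guarantees of [KKMZ23, LM24] are on the target's own distribution. So is the guarantee of Golowich, Liu and Shetty [GLS25] for the different class of low *logit* rank models. Our algorithm for Theorem 1.5 borrows its outline from [GLS25]: solve a linear program along the whole prefix, add tests when it fails, and count failures with a determinant. What is new is the normalization by the prompt's own likelihood and the analysis through surprise. Theorem 1.3 merges prefixes with similar futures, as in the prefix covers of Gopalan, Klivans and Meka [GKM12].

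Weighted automata can be learned under any distribution from *exact* values [BBB+00]. Theorem 1.2 therefore depends on the limited precision of sampling.

Repeating the input is a device of Pitt and Warmuth [PW90]. Making malformed queries uninformative goes back to Angluin and Kharitonov [AK95], who proved hardness for nondeterministic automata; see also [ARSV25]. The width of those automata grows with the input, and Theorem 1.3 shows that it must do so for HMMs.

Our construction uses the commutator method of Barrington [Bar89] and of Ben-Or and Cleve [BC92]. Bringmann, Ikenmeyer and Zuiddam [BIZ18] showed that $2\times2$ matrices over $\mathbb Q(\varepsilon)$ can approximate any formula. We need the same matrices to check, in addition, that all copies of the input agree. Storing a string in two dimensions and amplifying tiny amplitudes are ideas from quantum automata and postselection [AW02, Aar05].

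## 2 Basic Setup

Throughout, $|\Sigma|\ge2$, and the algorithms are given $S$ (and $c$, in Theorem 1.3). Let $V_t=\mathrm{span}\{p_h:h\in\Sigma^t\}$. For $v\in V_t$ and a string $w$ of length at most $T-t$, let $v(w)$ be the sum of the entries of $v$ that begin with $w$. For a token $a$, define $v^a(f)=v(af)$. Then
$$p_h^a=P(a\mid h)\,p_{ha},\tag{1}$$
so $v^a\in V_{t+1}$.

Let $\mathcal D^*$ be the distribution of $hf$, where $h\sim\mathcal D$ and $f\sim p_h$. We can sample from it with one query. We call $Q$ *$\theta$-accurate on $x\in\Sigma^T$* if $\|Q(\cdot\mid x_{\le t})-P(\cdot\mid x_{\le t})\|_\infty\le\theta$ for all $t<T$.

**Assumption 2.1.** There is a keyed family of functions $\phi:\{0,1\}^\lambda\to\{0,1\}$, each computed by a formula of depth $O(\log\lambda)$, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

Padding inputs with zeros gives a pseudorandom family on $\{0,1\}^n$ for any $n\le\lambda$. We may take each formula to be a complete binary NAND tree whose leaves are literals or constants, and whose depth $d=O(\log\lambda)$ does not depend on the key.

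## 3 Technical Overview

### 3.1 Hiding a Function in Rank Three

Our hard models emit nearly uniform bits $y$ and then toss one of two biased coins repeatedly. The odds $B(y)$ of the second coin are tiny. A prompt that ends in a long run of ones magnifies these odds and reveals the order of magnitude of $B(y)$. We want that order to encode $\phi(x)$ when $y=xx\cdots x$, and to be independent of $\phi$ otherwise.

**Naive Attempt: Separate Registers.** A width-$5$ branching program can compute $\phi(x)$ by reading one copy of $x$ per instruction. An attacker who edits individual copies would learn this program. So we add a fingerprint that vanishes on repeated strings and drowns out the program everywhere else. This gives rank $8$.

**Sharing a Register.** To reach rank $3$, we make all probabilities quadratic forms in a single vector of $\mathbb R^2$. Diagonal matrices accumulate the fingerprint at order $\varepsilon$, while triangular matrices evaluate $\phi$ at order $\varepsilon^2$ and beyond.

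These matrices do not commute. A gate applied while the running fingerprint is $a$ gets distorted by $e^{\pm\varepsilon a}$, which ruins the cancellations that the computation needs. We cannot simply reset $a$ to zero before each gate, because $a$ is all that ties earlier copies to later ones. Instead we make $a$ grow geometrically from copy to copy, spread each gate over many copies, and *extrapolate* to $a=0$ as in Richardson's method.

### 3.2 Learning on Unsurprising Prompts

We describe a vector $v\in V_s$ by *tests*. A test divides $v(w)$, for a passage $w$ of a sample, by the probability of that passage in its original context. Low surprise makes tests bounded, and so we can estimate them.

To predict, we choose the states along the whole prefix at once, requiring each step to be nearly right on the stored tests. The prediction error is then a sum of one-step errors, each measured by a test taken from the current string. Thus every mistake exposes a history or a test that we were missing. Low rank bounds how often this can happen.

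### 3.3 Organization

Section 4 collects basic facts. Section 5 builds the matrix program, and Section 6 proves Theorems 1.2 and 1.6. Sections 7 and 8 prove Theorems 1.5 and 1.3.

## 4 Basic Results

### 4.1 Algorithmic Primitives

Whenever an algorithm first needs $P(\cdot\mid g)$, it computes an empirical estimate $\widehat P(\cdot\mid g)$ from fresh queries and stores it. By Hoeffding's inequality and a union bound, we may assume that all estimates have entrywise error at most $\xi$. This fails with probability at most $\eta/2$, at a cost polynomial in $1/\xi$, $|\Sigma|$, $\log(1/\eta)$ and the number of estimates.

**Claim 4.1.** *For every prompt $h$,*
$$d_{TV}(p_h,q_h)\le T|\Sigma|\theta+\Pr_{f\sim p_h}[Q\text{ is not }\theta\text{-accurate on }hf].$$

*Proof.* Generate both completions token by token, coupling them optimally while they agree. The probability that they first disagree after a prefix where the next-token distributions are entrywise $\theta$-close is at most $T|\Sigma|\theta$. If they first disagree anywhere else, then $Q$ is not $\theta$-accurate on $P$'s completion. ∎

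**Fact 4.2 (Occam's razor [BEHW87]).** *Fix at most $2^\Lambda$ events and draw $\lceil(4/\eta)(\Lambda+\ln(2/\eta))\rceil$ independent samples. With probability at least $1-\eta/2$, each of these events that contains no sample has probability at most $\eta/4$.*

### 4.2 Consequences of Low Rank

**Fact 4.3 (Barycentric spanners [AK08]).** *A finite set of vectors spanning at most $S$ dimensions has a subset of size at most $S$ that expresses every member with coefficients in $[-1,1]$.*

First we show that a model rarely surprises itself.

**Lemma 4.4.** *If $P$ has rank $S$, then for every $h$ and $u\ge1$,*
$$\Pr_{f\sim p_h}[\mathrm{sur}(hf)>u\cdot\mathrm{sur}(h)]\le(ST^2+|\Sigma|T)/u .$$

*Proof.* Let $x=hf$. The chance that some token of $f$ has conditional probability below $1/u$ is at most $|\Sigma|T/u$.

Fix $|h|\le i<j$. Fact 4.3 gives at most $S$ histories $g_l$ with $P(w\mid g)\le\sum_lP(w\mid g_l)$ for all $g\in\Sigma^i$ and $w\in\Sigma^{j-i}$. Therefore
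$$\mathbb E\Big[\max_g\frac{P(x_{i+1:j}\mid g)}{P(x_{i+1:j}\mid x_{\le i})}\ \Big|\ x_{\le i}\Big]\le\sum_w\max_gP(w\mid g)\le S .$$
By Markov's inequality, all these ratios are at most $u$, except with probability $ST^2/u$. A passage inside $h$ has ratio at most $\mathrm{sur}(h)$. The ratio of a passage that crosses the end of $h$ is the product of one ratio of each kind. ∎

The next lemma is a form of the standard elliptical potential argument.

**Lemma 4.5.** *Let $M$ be an $m\times m$ matrix of rank at most $S$ with entries in $[-R,R]$. Suppose that $|M_{jj}|\ge1$ and $\sum_{i<j}M_{ij}^2\le M_{jj}^2$ for all $j$. Then $m\le S\log_{3/2}(1+mSR^2)$.*

*Proof.* Applying Fact 4.3 to the rows gives $M_{ij}=\langle u_i,v_j\rangle$ with $u_i\in[-1,1]^S$ and $v_j\in[-R,R]^S$. Let $\Gamma_j=I/(SR^2)+\sum_{i<j}u_iu_i^\top$. Then $v_j^\top\Gamma_jv_j\le2M_{jj}^2$, so Cauchy–Schwarz gives $u_j^\top\Gamma_j^{-1}u_j\ge\frac12$. Hence $\det\Gamma_{j+1}\ge\frac32\det\Gamma_j$. On the other hand, bounding the determinant by the trace gives $\det\Gamma_{m+1}/\det\Gamma_1\le(1+mSR^2)^S$. ∎

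## 5 Algebraic Results

In this section $\varepsilon$ is a formal variable, and matrices have entries in $\mathbb Q[[\varepsilon]]$.

### 5.1 Formulas Near the Identity

Let
$$E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad F=\begin{pmatrix}0&0\\ \frac12&0\end{pmatrix}.$$
Their Lie brackets satisfy $[[E,F],E]=E$ and $[[F,E],F]=F$.

A *gate* is a matrix $I+\varepsilon^2(\alpha+\beta x_j)Y$ with $\alpha,\beta\in\{-1,0,1\}$ and $Y\in\{E,F\}$. Since $Y^2=0$, the inverse of a gate is a gate.

**Lemma 5.1.** *Let $k=2\cdot3^d$. There are matrices $g_d\equiv I+\varepsilon^kE$ and $g'_d\equiv I+\varepsilon^kF\pmod{\varepsilon^{k+1}}$ with the following property. For every NAND tree $\phi$ of depth $d$, each of $g_d^{\phi(x)}$ and $(g'_d)^{\phi(x)}$ is, as a function of $x$, a product of $20^d$ gates.*

*Proof.* For $d=0$, take $g_0=I+\varepsilon^2E$ and $g_0'=I+\varepsilon^2F$.

Write $\{U,W\}=UWU^{-1}W^{-1}=I+(UW-WU)U^{-1}W^{-1}$. If $U=I+\varepsilon^aX+\cdots$ and $W=I+\varepsilon^bY+\cdots$ with $a,b\ge1$, then $\{U,W\}=I+\varepsilon^{a+b}[X,Y]+\cdots$. So the matrices
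$$g_{d+1}=\{\{g_d,g'_d\},g_d\},\qquad g'_{d+1}=\{\{g'_d,g_d\},g'_d\}$$
have the required leading terms. For bits $\psi$ and $\chi$,
$$g_{d+1}^{\,1-\psi\chi}=\{\{g_d,g'_d\},g_d\}\cdot\{\{g_d^{\psi},(g'_d)^{\chi}\},g_d\}^{-1}.$$
The right side has $20$ factors. When $\psi$ and $\chi$ are trees of depth $d$, each factor is a product of $20^d$ gates, because the constant $1$ is also computed by such a tree. The same argument applies to $g'_{d+1}$. ∎

### 5.2 Computing and Checking Together

Fix $n$ and $d$, and set
$$k=2\cdot3^d,\qquad K=k+2,\qquad m=20^dK+2,\qquad N=mn .$$
For $y\in\{0,1\}^N$, define the integer fingerprint
$$\Phi(y)=\sum_{s=1}^{N-n}2^s(y_s-y_{s+n}).$$
By looking at the lowest nonzero term, we see that $\Phi(y)=0$ exactly when $y=x^m$ for some $x\in\{0,1\}^n$. The following lemma is the core of the lower bound.

**Lemma 5.2.** *For every NAND tree $\phi$ of depth $d$ on $n$ variables, there are $2\times2$ matrices $M_t(0),M_t(1)$ such that $M(y)=M_N(y_N)\cdots M_1(y_1)$ satisfies*

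1. *$M(y)\equiv\mathrm{diag}(1+\varepsilon\Phi(y),\,1)\pmod{\varepsilon^2}$ for all $y$;*
2. *$M(x^m)\equiv g_d^{\phi(x)}\pmod{\varepsilon^K}$ for all $x$.*

*The entries of the $M_t$ are polynomials of degree less than $K$, with rational coefficients of magnitude at most $2^{\mathrm{poly}(N)}$.*

*Proof.* Write $\Phi(y)=\sum_tr_ty_t$, and let $a_t=\sum_{s\le t}r_sy_s$. If $y=x^m$ and $n\le t\le N-n$, then $a_t=\sum_{s=t-n+1}^t2^sy_s$. So on such strings,
$$a_{t+n}=2^na_t\qquad(n\le t\le N-2n).\tag{2}$$

Define weights $w_0,\dots,w_{K-1}$ by
$$w(z)=\sum_{l=0}^{K-1}w_lz^l=\prod_{p=1}^{K-1}\frac{z-2^{np}}{1-2^{np}} .$$
For every integer $a$,
$$\sum_lw_l\,e^{\varepsilon a2^{nl}}=\sum_{p\ge0}\frac{(\varepsilon a)^p}{p!}\,w(2^{np})\equiv1\pmod{\varepsilon^K}.\tag{3}$$

Take the $20^d$ gates for $g_d^{\phi(x)}$ from Lemma 5.1, numbered from the right. Suppose that gate $i$ is $I+\varepsilon^2(\alpha+\beta x_j)Y$. Assign to it the positions
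$$t_l=\big((i-1)K+1+l\big)n+j,\qquad 0\le l<K,$$
and put
$$G_{t_l}(y_{t_l})=I+\varepsilon^2w_l(\alpha+\beta y_{t_l})Y .$$
These positions lie in $(n,N-n]$, and those of gate $i$ precede those of gate $i+1$. At all other positions put $G_t=I$.

Let $\Delta(a)=\mathrm{diag}(e^{\varepsilon a},1)$, and define $M_t(y_t)=G_t(y_t)\Delta(r_ty_t)$. Since $G_t\equiv I\pmod{\varepsilon^2}$, the first statement holds.

For the second, move the diagonal matrices to the left:
$$M(y)=\Delta(a_N)\,\widetilde G_N\cdots\widetilde G_1,\qquad\text{where }\widetilde G_t=\Delta(-a_t)G_t(y_t)\Delta(a_t).$$
We have $\Delta(-a)Y\Delta(a)=e^{\mp\varepsilon a}Y$, with the upper sign for $E$ and the lower sign for $F$. Now let $y=x^m$, so that $a_N=0$ and $y_{t_l}=x_j$. By (2), (3) and $Y^2=0$, the factors belonging to gate $i$ multiply to
$$I+\varepsilon^2(\alpha+\beta x_j)\Big(\sum_lw_l\,e^{\mp\varepsilon a_{t_0}2^{nl}}\Big)Y\equiv I+\varepsilon^2(\alpha+\beta x_j)Y\pmod{\varepsilon^K}.$$
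This proves the second statement.

Finally, truncate every $M_t$ modulo $\varepsilon^K$, which preserves both statements. The coefficient bound follows from $|r_t|\le2^N$ and $\sum_l|w_l|\le3^K$. ∎

## 6 Hard Models

### 6.1 From Hidden Values to Language Models

Let $\phi$ be pseudorandom on $\{0,1\}^n$. Let $\mathrm{enc}:\{0,1\}^n\to\{0,1\}^N$ be an injection, and call the strings in its image *valid*. We require that encoding, decoding and testing validity take time $\mathrm{poly}(\lambda)$. Let $b$ and $L$ be positive integers bounded by $\mathrm{poly}(\lambda)$, with $b\to\infty$. None of these objects may depend on the key.

**Definition 6.1.** Positive functions $A,B$ on $\{0,1\}^N$ *hide $\phi$ with tolerance $\rho$* if:

- $|A(y)-1|\le\rho$ and $B(y)\le\rho$ for all $y$.
- For invalid $y$, we have $B(y)=(1\pm\rho)\widetilde B(y)$, where $\widetilde B(y)$ is computable in time $\mathrm{poly}(\lambda)$ without the key.
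- For $y=\mathrm{enc}(x)$, we have $B(y)=(1\pm\rho)\widetilde B(y)$, where $\widetilde B(y)$ is $2^{-L+b}$ if $\phi(x)=1$ and $2^{-L-b}$ if $\phi(x)=0$.

Let $C_0$ and $C_1$ be the distributions of $L+b$ independent bits with means $\frac13$ and $\frac23$, respectively. Define a model of length $T=N+L+b$ by
$$P(yf)\propto A(y)\,C_0(f)+B(y)\,C_1(f).\tag{4}$$
Let $\mathcal D$ be the distribution of $\mathrm{enc}(x)1^L$ for uniform $x$. At every $t\ge N$, the vectors $p_h$ are mixtures of two distributions. So when we bound ranks below, we need only consider $t<N$.

**Lemma 6.2.** *If $\rho\le\frac14$, then $P$ is $\frac13$-positive. Suppose that $R\le\mathrm{poly}(\lambda)$, $RT\rho\to0$ and $R2^{-n}\to0$. Then no algorithm running in time $R$ steals all these models on $\mathcal D$ to error $0.1$.*

*Proof.* Since $A+B\in[1-\rho,1+2\rho]$, each next-token probability in the first $N$ positions is $\frac12\pm O(\rho)$, and is at least $\frac{1-\rho}{2+\rho}\ge\frac13$. Later next-token probabilities are weighted averages of $\frac13$ and $\frac23$.

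Suppose that such an algorithm exists. Given an oracle for $\phi$, answer its queries as follows. Use fair coins for any missing bits of $y$, and then use the conditional distribution of the measure $C_0+\widetilde B(y)C_1$. Each answer takes at most one oracle call. If $\phi$ is from the pseudorandom family, then every simulated next-token probability is within $O(\rho)$ of the true one. The whole simulation therefore has statistical error $O(RT\rho)=o(1)$.

Now draw a fresh $x$ and let the stolen model complete $\mathrm{enc}(x)1^L$. Accept if the majority of the $b$ new bits equals $\phi(x)$. Reject if the time bound is exceeded.

Under $P$, the posterior odds of $C_1$ after this prompt are $2^LB/A=(1\pm O(\rho))2^{\pm b}$, with the sign determined by $\phi(x)$. So the majority of a true completion is $\phi(x)$ with probability $1-o(1)$, and we accept with probability at least $0.9^2-o(1)$.

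If the oracle is a random function, we accept with probability at most $\frac12+R2^{-n}$. This contradicts Assumption 2.1. ∎

### 6.2 Rank Three

*Proof of Theorem 1.2.* Take $n=\lambda$ and $\mathrm{enc}(x)=x^m$, and apply Lemma 5.2. Since $d=O(\log\lambda)$, both $N$ and $k$ are polynomial in $\lambda$. Define polynomials in $\varepsilon$ by
$$\begin{pmatrix}u\\v\end{pmatrix}=M(y)\begin{pmatrix}1\\1\end{pmatrix},\qquad Z=u-v+\varepsilon^{k+1}v .$$
The lemma gives $v=1+O(\varepsilon)$ and
$$Z=\begin{cases}\varepsilon\,\Phi(y)+O(\varepsilon^2),\text{ with }|\Phi(y)|\ge1,&\text{if $y$ is invalid},\\ \varepsilon^k+O(\varepsilon^{k+1})&\text{if }y=x^m\text{ and }\phi(x)=1,\\ \varepsilon^{k+1}+O(\varepsilon^{k+2})&\text{if }y=x^m\text{ and }\phi(x)=0.\end{cases}$$

The absolute values of the coefficients of $v$ and $Z$ sum to at most $2^W$, where $W=\mathrm{poly}(\lambda)$ is independent of $y$ and of the key. Set $b=W+\lambda$ and substitute $\varepsilon=2^{-b}$. Then $v$ and $Z$ equal their leading terms up to a factor $1\pm2^{-\lambda}$, and $|Z|\le2^{-\lambda}$.

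Hence $A=v^2$ and $B=Z^2$ hide $\phi$ with tolerance $3\cdot2^{-\lambda}$. Here $L=(2k+1)b$, and $\widetilde B(y)=\varepsilon^2\Phi(y)^2$ on invalid strings.

It remains to bound the rank. For $h\in\{0,1\}^t$ with $t<N$, let $(u_h,v_h)^\top=M_t(h_t)\cdots M_1(h_1)(1,1)^\top$. Both $v$ and $Z$ are linear in $(u_h,v_h)$, with coefficients that depend only on the rest of the string. By (4), $P(hw)$ is then a linear combination of $u_h^2$, $u_hv_h$ and $v_h^2$, with coefficients that depend only on $w$. So $P$ has rank $3$, and Lemma 6.2 completes the proof. ∎

### 6.3 Matching Lower Bounds

We use Barrington's theorem [Bar89]: a formula of depth $d$ is computed by a five-state program with at most $4^d$ instructions, each of which reads one input bit and permutes the states accordingly.

Pad the program to a length $m$ that does not depend on the key. If $y$ consists of $m$ alleged copies of the input, let $\mathrm{BP}(y)\in\{0,1\}$ be the output when instruction $i$ reads from copy $i$. At every cut, $\mathrm{BP}$ depends on the prefix only through the five indicators of the current state. In both parts below, we take
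$$A=1,\qquad B=\mu^e\big(G+\mu\,\mathrm{BP}+\mu^3\big),\qquad\mu=2^{-b},\qquad L=(e+2)b .$$
Here $G$ is a key-independent, efficiently computable function with $0\le G\le\mu^{1-e}$. It is at least $1$ on invalid strings and at most $\mu^4$ on valid ones. These conditions imply that $A$ and $B$ hide $\phi$ with tolerance $2\mu$.

*Proof of Theorem 1.6(a).* Take $n=b=\lceil C\log_2\lambda\rceil$ for a large constant $C$, and let $\mathrm{enc}(x)=x^m$. Let $X_i$ be copy $i$ of $y$, read as a binary number, and put
$$G=\sum_{i<m}(X_i-X_{i+1})^2 .$$
Since $m\le2^n$ for large $C$, we can take $e=4$.

Consider a cut in copy $i$, and let $U$ be the contribution to $X_i$ of the bits before the cut. Expand $G$ as a polynomial in $y$. As a function of the prefix, it is a linear combination of $1$, $U$, $X_{i-1}$, and the sum of the monomials that involve only the prefix. The five state indicators sum to $1$, so the rank is at most $8$.

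By (4), the density of $P$ with respect to the product distribution $\mathrm{Unif}\times C_0$ is proportional to $1+BC_1/C_0\in[1,2^{7n}]$. So every $P(w\mid g)$ is within a factor $2^{7n}$ of a quantity that depends on $g$ only through its length. All strings therefore have surprise at most $\kappa=2^{14n}$.

We have $T\le\lambda^{O(1)}$, with an exponent independent of $C$. For any constant $a$, the time bound $R=T^a\kappa^{1/15}$ thus satisfies $RT2^{-n}\to0$ once $C$ is large enough. Apply Lemma 6.2. ∎

*Proof of Theorem 1.6(b).* Let $r=\lfloor(S-10)/2\rfloor$, $l=\lfloor\log_2\lambda\rfloor$ and $n=rl$. Split $x$ into $r$ numbers $X\in[0,2^l)$, and write each as the block $1^X0^{2^l-1-X}$. Let $\mathrm{enc}(x)$ consist of $m$ copies of these $r$ blocks. Each bit of $x$ is an OR of at most $\lambda$ tests on adjacent bits of a block. So $\phi$ is computed from one copy in depth $O(\log\lambda)$, with a constant independent of $r$.

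Take $b=\lambda$. Let $X_{ij}$ be the number of ones in block $j$ of copy $i$, and put
$$G=\#\{\text{occurrences of }01\text{ within blocks}\}+\sum_{i<m}\sum_{j\le r}\sum_{\pm}\mu^{5(1\pm(X_{ij}-X_{i+1,j}))}.$$
For large $\lambda$, this meets our conditions with $e=5\lambda+1$.

At any cut, each term of $G$ is a nonnegative function of the prefix times a nonnegative function of the suffix. At most $2(r+1)+1$ terms depend on both sides. In (4), the terms of $G$ that depend only on the prefix merge into one product, and all terms that do not depend on the prefix merge into another. The program contributes five more. So the nonnegative rank is at most $2r+10\le S$.

For large $\lambda$ we have $T\le\lambda^{a}$, with $a$ independent of $r$. Also $2^n\ge(\lambda/2)^r$ and $S\le13r$. So Lemma 6.2 applies with $\sigma=1/(14a)$. ∎

## 7 Learning Algorithm

We now prove Theorem 1.5. For a large absolute constant $C$, set
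$$\kappa=\frac{4\kappa_0(ST^2+|\Sigma|T)}{\eta},\qquad m=\Big\lceil CST\log\frac{S|\Sigma|T\kappa}{\eta}\Big\rceil,$$
$$\theta=\frac{\eta}{20\kappa|\Sigma|T},\qquad\tau=\frac{\theta}{64|\Sigma|T},\qquad\gamma=\frac{\tau}{2m},\qquad\zeta=\frac{\gamma}{20m\kappa},\qquad\xi=\frac{\zeta}{600\kappa^4T}.$$
The algorithm begins by drawing strings from $\mathcal D^*$. We fix their number at the end of the section.

### 7.1 Building Tests

We cannot compute the surprise of a string, but we can check the part of its definition that we use. Let $x$ be a drawn string, let $1\le s<T$, and let $g\in\Sigma^s$ be a prefix of some drawn string followed by one arbitrary token. For $j>s$, put
$$\rho_j=\frac{P(x_j\mid g\,x_{s+1:j-1})}{P(x_j\mid x_{<j})},$$
and define $\widehat\rho_j$ in the same way from $\widehat P$. We *keep* $x$ if both of the following hold:

- $\widehat P(x_j\mid x_{<j})\ge1/(2\kappa)$ for all $j$.
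- For all such $s$ and $g$, every product of consecutive $\widehat\rho_j$ is at most $2\kappa$.

The *level-$s$ tests* of a kept string $x$ are the linear functionals
$$\ell_{x,s,t,o}(v)=\frac{v(x_{s+1:t}\,o)}{P(x_{s+1:t}\mid x_{\le s})}\qquad(s\le t<T,\ o\in\Sigma)$$
on $V_s$.

**Claim 7.1.** *Every drawn string of surprise at most $\kappa$ is kept. Let $\ell$ be a level-$s$ test of a kept string, let $g$ and $g'$ be prefixes of drawn strings of lengths $s$ and $s-1$, and let $a\in\Sigma$. Then $\ell(p_g)$ and $\ell(p_{g'}^a)$ lie in $[0,3\kappa]$, and we can compute them to within $\zeta/2$.*

*Proof.* Suppose that $x$ is kept or that $\mathrm{sur}(x)\le\kappa$. Then the true and estimated denominators of each $\rho_j$ are at least $1/(4\kappa)$, so $|\rho_j-\widehat\rho_j|\le\delta:=32\kappa^2\xi$.

In either case, one of the two sequences has all its consecutive products at most $2\kappa$. Expand a consecutive product of the other sequence around it. A term with $i$ error factors contains at most $i+1$ unbroken runs. So the two products differ by at most
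$$\sum_{i\ge1}\binom Ti\delta^i(2\kappa)^{i+1}\le8\kappa^2T\delta=256\kappa^4T\xi .$$
The first statement follows, because $\mathrm{sur}(x)\le\kappa$ bounds the true products by $\kappa$.

For the second, note that $\ell_{x,s,t,o}(p_g)=\rho_{s+1}\cdots\rho_t\cdot P(o\mid g\,x_{s+1:t})$. By (1), $\ell(p_{g'}^a)$ is this expression for $g=g'a$, multiplied by $P(a\mid g')$. So both numbers lie in $[0,3\kappa]$, and substituting $\widehat P$ for $P$ changes them by at most $256\kappa^4T\xi+4\kappa\xi\le\zeta/2$. ∎

### 7.2 Sampling Procedure

Let $\mathcal X$ be a list of at most $m$ kept strings. For $s\ge1$, let $\mathcal H_s$ be the list of their length-$s$ prefixes, and let $\mathcal F_s$ be the list of their level-$s$ tests. Let $\mathcal H_0$ contain only the empty string.

The learned representation is a *table* holding the following numbers, each to within $\zeta$ and with $O(\log(\kappa/\zeta))$ bits:

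- $P(o\mid g)$ for $g\in\mathcal H_s$ and $o\in\Sigma$;
- $\ell(p_g)$ and $\ell(p_{g'}^a)$ for $\ell\in\mathcal F_s$, $g\in\mathcal H_s$, $g'\in\mathcal H_{s-1}$ and $a\in\Sigma$.

The table alone defines the model $Q$.

> **Algorithm 1: Next-token distribution after $z=z_1\cdots z_t$.**
>
> 1. Let $\pi_s=Q(z_s\mid z_{<s})$ for $s\le t$. These were computed on the shorter prefixes.
> 2. For unknown vectors $\alpha_s\in\mathbb R^{\mathcal H_s}$, with $\alpha_0=1$, write
> $$v_s=\sum_{g\in\mathcal H_s}\alpha_s(g)\,p_g,\qquad r_s=v_{s-1}^{z_s}/\pi_s-v_s .$$
> 3. Use a deterministic linear programming algorithm to find $\alpha_1,\dots,\alpha_t$ such that, for all $1\le s\le t$, we have $\|\alpha_s\|_1\le2m$ and the table's value of $\ell(r_s)$ lies in $[-\gamma,\gamma]$ for every $\ell\in\mathcal F_s$. If there is no solution, return the uniform distribution.
> 4. For each $o$, round the table's value of $v_t(o)$ up to a positive multiple $q(o)$ of $\tau$. Return $Q(o\mid z)\propto q(o)$.

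The rounding gives each $\pi_s$ a bit length of $O(\log(m|\Sigma|/\tau))$. So completing a prompt takes time $\mathrm{poly}(S,|\Sigma|,T,\log(\kappa/\eta))$.

### 7.3 Full Learning Algorithm

> **Algorithm 2.** Start with $\mathcal X$ empty. Call a kept string $x$ a *mistake* if $\|Q(\cdot\mid x_{\le t})-\widehat P(\cdot\mid x_{\le t})\|_\infty>\theta$ for some $t<T$. While $|\mathcal X|<m$ and a mistake exists, append it to $\mathcal X$ and update the table. Output the table.

The main lemma says that every mistake supplies a new history or a new test.

**Lemma 7.2.** *If $x$ is a mistake, then for some $1\le s<T$ one of the following holds.*

*(i) There is a linear functional $\psi$, with $|\psi(p_g)|\le3\kappa$ on all length-$s$ prefixes $g$ of drawn strings, such that*
$$\psi(p_{x_{\le s}})>\zeta+\Big(\sum_{g\in\mathcal H_s}\psi(p_g)^2\Big)^{1/2}.$$

*(ii) There is an $r\in V_s$ such that $|\ell(r)|\le2\gamma$ for all $\ell\in\mathcal F_s$, while $|\ell(r)|>\tau$ for some level-$s$ test $\ell$ of $x$. Moreover, $|\ell(r)|\le30m\kappa^2$ for all level-$s$ tests of kept strings.*

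*Proof.* Suppose that (i) fails at every level. Take the least $t$ that witnesses the mistake, and consider Algorithm 1 on $z=x_{\le t}$. By minimality, each $s\le t$ has $\pi_s\ge1/(4\kappa)$ and $|\pi_s-P(x_s\mid x_{<s})|\le2\theta$. Put
$$\omega_s=\prod_{j\le s}\frac{P(x_j\mid x_{<j})}{\pi_j}.$$
Each factor is $1\pm8\kappa\theta$, and $8\kappa\theta\le1/(5T)$. So all $\omega_s$ and all $\omega_t/\omega_s$ lie in $[\frac12,2]$. For any coefficients with $\|\alpha_s\|_1\le2m$, the table's value of $\ell(r_s)$ has error at most $2m(4\kappa+1)\zeta\le\gamma/2$.

*The program is feasible.* Let $\Psi_s$ consist of the level-$s$ tests of all kept strings, together with the maps $v\mapsto\ell(v^a)$ for their level-$(s+1)$ tests $\ell$ and all $a\in\Sigma$. We claim that some $\beta_s$ with $\|\beta_s\|_2\le1$ satisfies
$$\Big|\psi\Big(p_{x_{\le s}}-\sum_{g\in\mathcal H_s}\beta_s(g)\,p_g\Big)\Big|\le\zeta\qquad\text{for all }\psi\in\Psi_s .$$
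Otherwise, the point $(\psi(p_{x_{\le s}}))_{\psi\in\Psi_s}$ lies outside the sum of an ellipsoid and the cube $[-\zeta,\zeta]^{\Psi_s}$. A separating hyperplane, scaled to have $\ell_1$ norm one, then gives a combination of members of $\Psi_s$ that satisfies the inequality in (i). By Claim 7.1 it also satisfies the bound $3\kappa$, contrary to our supposition.

Take $\alpha_s=\omega_s\beta_s$. By (1), we have $\omega_{s-1}p_{x_{<s}}^{x_s}/\pi_s=\omega_sp_{x_{\le s}}$. Hence $|\ell(r_s)|\le2(4\kappa+1)\zeta\le\gamma/2$ for all $\ell\in\mathcal F_s$, and this choice is feasible.

*The solution exposes a test.* Now let $v_s$ and $r_s$ come from the solution that Algorithm 1 finds. Then $r_s\in V_s$, and $|\ell(r_s)|\le2\gamma$ for $\ell\in\mathcal F_s$. Claim 7.1 gives $|\ell(r_s)|\le2m(4\kappa+1)\cdot3\kappa\le30m\kappa^2$ for every level-$s$ test of a kept string.

The quantities $v_s(x_{s+1:t}\,o)/(\pi_{s+1}\cdots\pi_t)$, for $0\le s\le t$, telescope to give
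$$\omega_tP(o\mid x_{\le t})-v_t(o)=\sum_{s=1}^t\frac{\omega_t}{\omega_s}\,\ell_{x,s,t,o}(r_s).\tag{5}$$
If (ii) also fails at every level, then each test value in (5) has magnitude at most $\tau$. Including the table and rounding errors, we get
$$|q(o)-\omega_tP(o\mid x_{\le t})|\le2T\tau+2m\zeta+\tau\le4T\tau\qquad\text{for all }o.$$
In particular $\sum_oq(o)\ge\frac14$. Normalizing gives $|Q(o\mid x_{\le t})-P(o\mid x_{\le t})|\le32|\Sigma|T\tau=\theta/2$. Since $\xi\le\theta/2$, this contradicts the choice of $t$. ∎

**Lemma 7.3.** *When Algorithm 2 stops, no mistake remains.*

*Proof.* Otherwise it appended $m$ strings. At least $m/(2T)$ of them share a level $s$ and a case of Lemma 7.2. List these in order as $x^1,x^2,\dots$.

In case (i), with functionals $\psi_j$, set $M_{ij}=\psi_j(p_{x^i_{\le s}})/\zeta$. In case (ii), with vectors $r^j$ and tests $\ell_j$, set $M_{ij}=\ell_i(r^j)/\tau$.

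Both matrices have rank at most $\dim V_s\le S$. For $i<j$, the prefixes and tests of $x^i$ were already stored when $x^j$ was appended. So both matrices meet the hypotheses of Lemma 4.5, with $R=\mathrm{poly}(m,\kappa,|\Sigma|,T,1/\eta)$. This gives
$$m\le2ST\log_{3/2}(1+mSR^2),$$
which is false when $C$ is large enough. ∎

*Proof of Theorem 1.5.* A table is described by $\Lambda=\mathrm{poly}(m,|\Sigma|,T,\log(\kappa/\zeta))$ bits, however many strings were drawn. Draw the number of strings that Fact 4.2 requires for this $\Lambda$.

Associate with each table the event that $\mathrm{sur}(x)\le\kappa$ and $Q$ is not $2\theta$-accurate on $x$. By Claim 7.1 and Lemma 7.3, the event of the output table contains no drawn string. So its probability under $\mathcal D^*$ is at most $\eta/4$.

By Lemma 4.4, a prompt of surprise at most $\kappa_0$ is completed to a string of surprise above $\kappa$ with probability at most $\eta/4$. Claim 4.1 now gives
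$$\mathbb E_{h\sim\mathcal D}\big[d_{TV}(p_h,q_h)\,\mathbf 1\{\mathrm{sur}(h)\le\kappa_0\}\big]\le2T|\Sigma|\theta+\frac\eta4+\frac\eta4\le\eta .$$
The estimates and Fact 4.2 each fail with probability at most $\eta/2$, and every step takes polynomial time. ∎

## 8 Few Hidden States

The states of our rank-$3$ model lie on a conic, which has room for exponentially many distinguishable states. In a simplex, we can round each coordinate multiplicatively, and few states remain.

**Claim 8.1.** *Let $P$ be $c$-positive with nonnegative rank $S$, and let $0<\theta<1$. For each $t$, the set $\Sigma^t$ splits into at most $W=(ST\log(1/c)/\theta)^{O(S)}$ classes such that any $g,g'$ in the same class satisfy $\|P(\cdot\mid gw)-P(\cdot\mid g'w)\|_\infty\le\theta/2$ for all $w$.*

*Proof.* Write $p_g=\sum_{i\le S}b_i(g)\nu_i$ as a mixture of fixed distributions $\nu_i$. Let $\gamma=\theta/16$ and $\mu=\gamma c^T/S$. Classify $g$ by the integers $\lfloor\gamma^{-1}\ln(b_i(g)+\mu)\rfloor$. There are at most $(2+\gamma^{-1}\ln(2/\mu))^S$ classes.

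Since $p_{g'}(f)\ge c^T$, any $g$ and $g'$ in the same class satisfy
$$p_g(f)\le e^\gamma\big(p_{g'}(f)+S\mu\big)\le e^{2\gamma}p_{g'}(f)$$
for all $f$, and symmetrically. So their later next-token probabilities differ by at most $e^{4\gamma}-1\le\theta/2$. ∎

*Proof of Theorem 1.3.* Set $\theta=\eta/(2|\Sigma|T^2)$ and $\xi=\theta/4$, and draw strings from $\mathcal D^*$. For $g,g'\in\Sigma^t$, let $\widehat d(g,g')$ be the maximum of
$$\big\|\widehat P(\cdot\mid g\,x_{t+1:j})-\widehat P(\cdot\mid g'x_{t+1:j})\big\|_\infty$$
over all drawn $x$ and all $t\le j<T$.

We build a layered automaton. Let $\mathcal R_0$ contain the empty string. Let $\mathcal R_t$ be a maximal subset of $\{ro:r\in\mathcal R_{t-1},\ o\in\Sigma\}$ whose pairwise distances $\widehat d$ exceed $\theta$. On token $o$, the automaton moves from $r$ to a member of $\mathcal R_t$ within distance $\theta$ of $ro$. In state $r$, the model $Q$ predicts $\widehat P(\cdot\mid r)$, rounded to a distribution with entrywise error at most $\theta/4$.

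Two strings in the same class of Claim 8.1 have $\widehat d\le\theta/2+2\xi=\theta$. Hence $|\mathcal R_t|\le W$, and $Q$ is described by $\Lambda=\mathrm{poly}(W,|\Sigma|,T,\log(1/\theta))$ bits. We draw the number of strings that Fact 4.2 requires for this $\Lambda$.

Let $r_0,r_1,\dots$ be the states visited on a drawn string $x$. For $1\le t\le j<T$, the vectors $\widehat P(\cdot\mid r_{t-1}x_{t:j})$ and $\widehat P(\cdot\mid r_t\,x_{t+1:j})$ differ by at most $\theta$. Summing over $t$ gives
$$\big\|\widehat P(\cdot\mid x_{\le j})-\widehat P(\cdot\mid r_j)\big\|_\infty\le(T-1)\theta .$$
So $Q$ is $T\theta$-accurate on every drawn string. By Fact 4.2 and Claim 4.1, with probability at least $1-\eta$ its error on $\mathcal D$ is at most $T^2|\Sigma|\theta+\eta/4\le\eta$. The running time is $\mathrm{poly}(W,|\Sigma|,T,1/\eta)$. ∎
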